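\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{quoted}{Proposition}

\title{A sharp comparison principle for geometric tempering\\ of gradient flow dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric tempering samples from a distribution $\pi$ by following the moving target $\pi_t\propto\mu_0^{1-\lambda_t}\pi^{\lambda_t}$. We prove that the tempered Wasserstein flow is never further from $\pi$, in Kullback--Leibler divergence, than a point of the geometric path located by a scalar ODE. The ODE involves only the log-Sobolev constants and the variance of $\log(\pi/\mu_0)$ along the path. No convexity is needed, and neither Lipschitz constants nor the dimension appear. The bound implies the known ones, which are linear in $1-\lambda_t$, and is itself quadratic. It is attained for every schedule by translated Gaussians, and for slowly converging schedules it is asymptotically exact for every pair $(\mu_0,\pi)$. We give versions for R\'enyi divergences and for discrete time. We then ask whether tempering can speed up the Wasserstein flow. It cannot under a monotonicity condition, but for two Gaussians in the plane it can multiply the exponential rate by a factor proportional to the condition number.
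\end{abstract}

\section{Introduction}

Many algorithms for sampling from an unnormalised density $\pi$ descend the Kullback--Leibler (KL) divergence to $\pi$. Descent in the Wasserstein (W) geometry gives the Langevin diffusion \citep{jko}. Descent in the Fisher--Rao (FR) geometry reweights the initial law $\mu_0$, which then travels along the geometric path $\rho_\alpha\propto\mu_0^{1-\alpha}\pi^\alpha$ of annealed importance sampling \citep{neal,domingo}. The Wasserstein--Fisher--Rao (WFR) flow does both.

Each flow can be \emph{tempered}, by aiming it at $\pi_t=\rho_{\lambda_t}$ for a non-decreasing schedule $\lambda_t$. The use of log-Sobolev inequalities for such dynamics goes back to \citet{holley}. For the tempered W flow, \citet{chehab} bound $\KL(\mu_t\|\pi)$ when the potentials are dissipative with Lipschitz gradients, and \citet{habring} extend this to other paths. For strongly log-concave $\mu_0$ and $\pi$, \citet{cp} bound it by the untempered rate plus a bias. All these bounds are of first order in $1-\lambda_t$, with constants built from Lipschitz constants and second moments. \citet{cp} also prove that tempering never accelerates the FR flow. Their bounds and experiments lead them to suggest that the same is true of the W and WFR flows.

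A related line of work controls the lag between $\mu_t$ and the current target $\pi_t$. Estimates that are quadratic in the speed of the target are due to \citet{zhang}, under uniform bounds on the time derivative of the potential or of its gradient, and to \citet{xin}, in R\'enyi divergence under exponential moment conditions. See also the adiabatic analysis of \citet{halmos}.

Here we compare the tempered W flow with a curve that stays on the geometric path. This leads to the following results.
\begin{itemize}
\item We prove that $\KL(\mu_t\|\pi)\le\KL(\rho_{\beta_t}\|\pi)$, where $\beta_t$ solves a scalar ODE (Theorem~\ref{thm:main}). The hypotheses are weaker than those of \citet{cp} and \citet{chehab}. For the flow started at $\mu_0$ the bound is at most theirs at every time, and its bias is of second order (Corollary~\ref{cor:explicit}).
\item The bound is attained for every schedule and every time (Section~\ref{sec:gauss}). The method also gives a matching lower bound for every pair $(\mu_0,\pi)$: for slowly converging schedules, $\KL(\mu_t\|\pi)\sim\frac12\Var_\pi(\log\frac{\pi}{\mu_0})(1-\lambda_t)^2$ (Proposition~\ref{prop:exact}).
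\item We obtain the exact worst case R\'enyi divergence of every order $q\ge1$ (Theorem~\ref{thm:renyi}). We also give a second order bound that needs a log-Sobolev inequality for $\pi$ alone (Proposition~\ref{prop:target}), and a discrete time version (Proposition~\ref{prop:discrete}).
\item Tempering never accelerates the W flow under a monotonicity condition, which covers the Gaussian mixture studied numerically by \citet{cp} (Proposition~\ref{prop:never}). In general it can, by an unbounded factor, even for Gaussians (Theorem~\ref{thm:faster}).
\end{itemize}

\paragraph*{Notation}
Measures on $\real^d$ are identified with their densities. We write $\mu_0=e^{-V_0}$, $\pi=e^{-V_\pi}$ and $g=\log(\pi/\mu_0)$. The relative Fisher information is $I(\mu\|\nu)=\int\|\nabla\log(\mu/\nu)\|^2d\mu$. For $c\ge0$, we say that $\nu$ satisfies $\LSI(c)$ if $2c\KL(\mu\|\nu)\le I(\mu\|\nu)$ for all $\mu$; the condition $\LSI(0)$ is empty. The R\'enyi divergence of order $q>1$ is $\cR_q(\mu\|\nu)=\frac{q}{q-1}\log\|\mu/\nu\|_{L^q(\nu)}$, and $\cR_1=\KL$.

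\section{Convergence of tempered PDEs}
\label{sec:conv}

A \emph{schedule} is any non-decreasing function $\lambda:\real_+\to[0,1]$. It may have jumps. The following assumption is in force throughout.

\begin{assumption}
\label{ass:reg}
\textup{(i)} For $V\in\{V_0,V_\pi\}$, the gradient $\nabla V$ is locally Lipschitz and $\langle x,\nabla V(x)\rangle\ge-C(1+\|x\|^2)$ for some $C$.
\textup{(ii)} $\mu_0\ne\pi$, and $|g|^3$ is integrable under $\mu_0$ and under $\pi$.
\end{assumption}

The assumption is qualitative: none of its constants enters our bounds. It holds for any two distinct dissipative potentials with Lipschitz gradients, since $g$ then grows at most quadratically and both laws have Gaussian tails. Set
\[
\psi(\alpha)=\log\int e^{\alpha g}d\mu_0,\qquad \rho_\alpha=e^{\alpha g-\psi(\alpha)}\mu_0,\qquad v(\alpha)=\psi''(\alpha)=\Var_{\rho_\alpha}(g),
\]
so that $\rho_0=\mu_0$, $\rho_1=\pi$ and $\pi_t=\rho_{\lambda_t}$. As $\mu_0^{1-\alpha}\pi^\alpha\le\mu_0+\pi$ for $\alpha\in[0,1]$, the function $v$ is $C^1$ and positive on $[0,1]$. Taylor's formula gives, for $a,b\in[0,1]$,
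\begin{equation}
\label{eq:K}
K(a,b):=\KL(\rho_a\|\rho_b)=\psi(b)-\psi(a)-(b-a)\psi'(a)=\int_a^b(b-u)v(u)\,du .
\end{equation}
We also write $J=\int_0^1v(u)du=\KL(\mu_0\|\pi)+\KL(\pi\|\mu_0)$ and $v_{\max}=\max_{[0,1]}v$.

\subsection{Tempered Wasserstein dynamics}

The tempered W flow $\partial_t\mu_t=\nabla\cdot(\mu_t\nabla\log(\mu_t/\pi_t))$ is understood as the law $\mu_t$ of
\begin{equation}
\label{eq:sde}
dX_t=\nabla\log\pi_t(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu_0 .
\end{equation}
By Assumption~\ref{ass:reg}(i) this SDE has a unique strong solution for all times.

\begin{assumption}
\label{ass:lsi}
The function $t\mapsto c_t\ge0$ is bounded and measurable, and $\pi_t$ satisfies $\LSI(c_t)$ for every $t$.
\end{assumption}

If $V_0$ and $V_\pi$ are strongly convex with constants $c_0\ge0$ and $c_\pi>0$, one may take $c_t=(1-\lambda_t)c_0+\lambda_tc_\pi$. For $b,\lambda\in[0,1]$ define
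\[
F(b,\lambda)=(\lambda-b)\,\frac{2}{v(b)}\int_0^1(1-\theta)\,v\big(b+\theta(\lambda-b)\big)\,d\theta .
\]
This function is $C^1$ on $[0,1]^2$ and has the sign of $\lambda-b$. Hence the ODE
\begin{equation}
\label{eq:ode}
\dot\beta_t=c_t\,F(\beta_t,\lambda_t),\qquad\beta_0=0,
\end{equation}
has a unique absolutely continuous solution, with values in $[0,1)$.

\begin{theorem}[Comparison principle]
\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:lsi}, for every $t\ge0$ we have $\beta_t\le\lambda_t$, and $\KL(\mu_t\|\rho_\alpha)\le\KL(\rho_{\beta_t}\|\rho_\alpha)$ for all $\alpha\in[\lambda_t,1]$. In particular,
\begin{equation}
\label{eq:main}
\KL(\mu_t\|\pi)\le\KL(\rho_{\beta_t}\|\pi)=\int_{\beta_t}^1(1-u)\,\Var_{\rho_u}\Big(\log\frac{\pi}{\mu_0}\Big)du .
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:main}. The mechanism is that if a law is closer to $\rho_\lambda$ than an earlier point $\rho_\beta$ of the path is, then it is also closer than $\rho_\beta$ to every point after $\rho_\lambda$. Advancing the target therefore costs nothing in the comparison.

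The tempered FR flow is $\rho_{b_t}$ with $\dot b_t=\lambda_t-b_t$ \citep{cp}. Theorem~\ref{thm:main} thus says that the tempered W flow does at least as well as a tempered FR flow whose velocity is multiplied by an explicit scalar. With $c_t\equiv0$ it gives $\KL(\mu_t\|\pi)\le\KL(\mu_0\|\pi)$ for every schedule. The next result, proved in Appendix~\ref{app:explicit}, separates \eqref{eq:main} into the untempered rate and a bias.

\begin{corollary}
\label{cor:explicit}
Suppose Assumption~\ref{ass:lsi} holds with $c_t\ge c\lambda_t$ for some $c>0$. Then $h_t:=\KL(\rho_{\beta_t}\|\pi)$, and hence also $\KL(\mu_t\|\pi)$, satisfies
\begin{align}
h_t&\le e^{-2ct}\KL(\mu_0\|\pi)+2cJ\int_0^te^{-2c(t-s)}(1-\lambda_s)\,ds,\label{eq:linear}\\
h_t&\le\Big(e^{-ct}\sqrt{\KL(\mu_0\|\pi)}+c\sqrt{2v_{\max}}\int_0^te^{-c(t-s)}(1-\lambda_s)\,ds\Big)^2.\label{eq:quadratic}
\end{align}
One can take $c=c_\pi$ whenever $V_0$ is convex and $V_\pi$ is $c_\pi$-strongly convex.
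\end{corollary}

The statement that this improves is the following.

\begin{quoted}[{\citealp[Proposition 1]{cp}}]
Let $V_0$ and $V_\pi$ be strongly convex with Lipschitz gradients. There is a constant $A$, given in \eqref{eq:A} below, such that
\[
\KL(\mu_t\|\pi)\le e^{-2c_\pi t}\KL(\mu_0\|\pi)+A\int_0^te^{-2c_\pi(t-s)}(1-\lambda_s)\,ds .
\]
\end{quoted}

Appendix~\ref{app:compare} shows that $2c_\pi J\le A$, so the weakened form \eqref{eq:linear} already implies this proposition. It also shows that \eqref{eq:main} implies \citet[Theorem 1]{chehab} for the flow started at $\mu_0$. The form \eqref{eq:quadratic} squares the bias, and no further gain in order is possible for any pair $(\mu_0,\pi)$.

\begin{proposition}[Exact bias]
\label{prop:exact}
Suppose Assumption~\ref{ass:lsi} holds with $\inf_tc_t>0$. Let $\lambda_t<1$ for all $t$, and let $\lambda_t\to1$ and $(1-\lambda_{t+1})/(1-\lambda_t)\to1$ as $t\to\infty$. Then
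\[
\lim_{t\to\infty}\frac{\KL(\mu_t\|\pi)}{(1-\lambda_t)^2}=\lim_{t\to\infty}\frac{\KL(\rho_{\beta_t}\|\pi)}{(1-\lambda_t)^2}=\frac12\Var_\pi\Big(\log\frac{\pi}{\mu_0}\Big).
\]
\end{proposition}

See Appendix~\ref{app:exact}. For the schedule $\lambda_t=1-1/(2+t)$ of \citet{chehab}, the earlier bounds are of order $1/t$, whereas the divergence is asymptotic to $\Var_\pi(g)/(2t^2)$.

\subsection{R\'enyi divergences}

If only an upper bound on $v$ is known, \eqref{eq:ode} can be replaced by the linear equation $\dot\ell_t=c_t(\lambda_t-\ell_t)$, $\ell_0=0$, whose solution is
\[
\ell_t=\int_0^tc_s\lambda_s\exp\Big(-\int_s^tc_r\,dr\Big)ds<1 .
\]
For orders $q>1$ the path has to be prolonged to the left of $\mu_0$.

\begin{assumption}
\label{ass:var}
The constants $\eta\ge0$ and $\bar v<\infty$ are such that $\psi$ is finite on $[-\eta,1]$ and $v\le\bar v$ on $(-\eta,1)$.
\end{assumption}

This always holds with $\eta=0$ and $\bar v=v_{\max}$. It holds for some $\eta>0$ if $g$ grows at most quadratically and $\mu_0$ has Gaussian tails.

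\begin{theorem}
\label{thm:renyi}
Under Assumptions~\ref{ass:reg}--\ref{ass:var}, if $q\ge1$ and $(q-1)(1-\ell_t)\le\eta$, then
\begin{equation}
\label{eq:renyi}
\cR_q(\mu_t\|\pi)\le\frac{q\,\bar v}{2}\,(1-\ell_t)^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:renyi}. As in \citet{xin}, hypercontractivity recovers the integrability lost when the target moves; the new point is a choice of exponents for which nothing is wasted. The differential inequality of \citet[Theorem 3.1]{xin} contracts at a rate below $2c_t/q$, while the rate in \eqref{eq:renyi} does not depend on $q$. For constant $c_t=c$, constant $v=\bar v$ and $\lambda_t=t/T$, optimising their free parameter gives $q^2\bar v/(2c^2T^2)$ at time $T$ as $T\to\infty$. Here we get $q\bar v/(2c^2T^2)$.

\subsection{A log-Sobolev inequality for the target only}

The intermediate constants $c_t$ can be exponentially smaller than those of $\mu_0$ and $\pi$ \citep[Section 4.1]{chehab}. They can be avoided at the price of measuring $g$ through its gradient (Appendix~\ref{app:target}).

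\begin{proposition}
\label{prop:target}
Let $\nabla V_0$ and $\nabla V_\pi$ be Lipschitz, and let $\pi$ satisfy $\LSI(c)$ with $c>0$. Put $G=\|\nabla g\|_{L^2(\pi)}+\mathrm{Lip}(\nabla g)\sqrt{2\KL(\mu_0\|\pi)/c}$. Then
\begin{equation}
\label{eq:target}
\sqrt{\KL(\mu_t\|\pi)}\le e^{-ct}\sqrt{\KL(\mu_0\|\pi)}+G\sqrt{c/2}\int_0^te^{-c(t-s)}(1-\lambda_s)\,ds .
\end{equation}
\end{proposition}

\subsection{Multivariate Gaussian case}
\label{sec:gauss}

Let $\mu_0=\cN(0,c^{-1}I)$ and $\pi=\cN(m,c^{-1}I)$ with $m\neq0$. Then $\rho_\alpha=\cN(\alpha m,c^{-1}I)$, $c_t\equiv c$, $v\equiv c\|m\|^2$ and $G=c\|m\|$. As $v$ is constant, $\beta_t=\ell_t$. Solving the linear SDE \eqref{eq:sde} gives $\mu_t=\rho_{\ell_t}$, so that
\[
\cR_q(\mu_t\|\pi)=\tfrac12qc\|m\|^2(1-\ell_t)^2,\qquad 1-\ell_t=e^{-ct}+c\int_0^te^{-c(t-s)}(1-\lambda_s)\,ds .
\]
Thus \eqref{eq:main}, \eqref{eq:renyi} and \eqref{eq:target} are equalities for every schedule, time and dimension. In particular, for constant $c_t=c$, the right-hand side of \eqref{eq:renyi} is the maximum of $\cR_q(\mu_t\|\pi)$ over all pairs satisfying the hypotheses of Theorem~\ref{thm:renyi}.

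\begin{example}
Take $c=1$ and $\lambda_t=t/T$ on $[0,T]$. At time $T$, Theorem~\ref{thm:main} returns the true value $\|m\|^2(1-e^{-T})^2/(2T^2)$. The bound of \citet{cp} is asymptotic to $A/(4T)$, with $A\ge4d$.
\end{example}

\subsection{Discrete time convergence}

Let $0=\lambda_0\le\lambda_1\le\dots\le1$ and $\pi_n=\rho_{\lambda_n}$. We allow any sequence of laws that starts at $\mu_0$ and satisfies
\begin{equation}
\label{eq:step}
\KL(\mu_n\|\pi_n)\le r_n^2\,\KL(\mu_{n-1}\|\pi_n)+\delta_n,\qquad r_n\in[0,1],\quad\delta_n\ge0 .
\end{equation}
Put $\ell_0=E_0=0$, $\ell_n=r_n\ell_{n-1}+(1-r_n)\lambda_n$ and $E_n=r_n^2E_{n-1}+\delta_n$. Here $E_n$ is the discretisation error that \eqref{eq:step} would accumulate for a fixed target.

\begin{proposition}
\label{prop:discrete}
Suppose that \eqref{eq:step} and Assumption~\ref{ass:var} hold, and that $2E_k\le\bar v\eta^2$ for all $k\le n$. Then
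\[
\sqrt{\KL(\mu_n\|\pi)}\le\sqrt{\bar v/2}\,(1-\ell_n)+\sqrt{E_n}.
\]
\end{proposition}

This is proved in Appendix~\ref{app:discrete}. When $\eta>0$, the condition on $E_k$ can always be met by enlarging $\bar v$.

\subsubsection{Tempered Unadjusted Langevin Algorithm}

Consider $X_n=X_{n-1}+\gamma\nabla\log\pi_n(X_{n-1})+\sqrt{2\gamma}\,\xi_n$ with independent standard Gaussian $\xi_n$. Suppose that every $\rho_\alpha$, $\alpha\in[0,1]$, satisfies $\LSI(c)$ and has an $L$-Lipschitz score, and that $0<\gamma\le c/(4L^2)$. By \citet[Lemma 3]{vw}, \eqref{eq:step} holds with $r_n^2=e^{-c\gamma}$ and $\delta_n=6\gamma^2dL^2$, so $E_n\le8\gamma dL^2/c$. For $\lambda_k=k/n$ we have $1-\ell_n\le n^{-1}\sum_{j\ge1}e^{-jc\gamma/2}\le2/(c\gamma n)$. Hence, as soon as $16\gamma dL^2\le c\bar v\eta^2$,
\[
\KL(\mu_n\|\pi)\le\frac{4\bar v}{(c\gamma n)^2}+\frac{16\gamma dL^2}{c}.
\]
For a fixed pair $(\mu_0,\pi)$ the linear schedule therefore reaches accuracy $\delta$ in $O(\delta^{-3/2})$ steps, against the $O(\delta^{-2})$ steps given by \citet[Theorem 3]{chehab}.

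\subsubsection{Tempered Wasserstein--Fisher--Rao splitting}

An exact FR step maps $\mu$ to $\nu=\mu^{1-s}\pi_n^s/Z$ for some $s\in(0,1)$. By Jensen's inequality,
\[
(1-s)\KL(\nu\|\mu)+s\KL(\nu\|\pi_n)=-\log Z\le s\KL(\mu\|\pi_n).
\]
Inserting such a step after each Langevin step preserves \eqref{eq:step}. The bounds above therefore hold for this splitting of the tempered WFR flow.

\section{Tempered versus standard dynamics}
\label{sec:versus}

Upper bounds cannot decide whether tempering helps on a given pair. We now compare $\mu_t$ directly with the standard W flow $\mu_t^{\mathrm W}$, which has $\lambda_t\equiv1$ and the same initial law. Both results are proved in Appendix~\ref{app:versus}.

\subsection{Monotone likelihood ratios}

The first is an analogue for the W flow of the FR result in \citet[Proposition 3]{cp}.

\begin{proposition}
\label{prop:never}
Let $\nabla V_0$ and $\nabla V_\pi$ be Lipschitz, and let $V_\pi\in C^2$ satisfy $\partial_i\partial_jV_\pi\le0$ for $i\ne j$. Suppose that $\pi/\mu_0$ is non-increasing in every coordinate, or non-decreasing in every coordinate. Then, for every schedule and every $t$,
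\[
\KL(\mu_t\|\pi)\ge\KL(\mu_t^{\mathrm W}\|\pi)+\KL(\mu_t\|\mu_t^{\mathrm W}).
\]
\end{proposition}

The proof combines a monotone density with a monotone coupling, in the manner of the censoring inequality of \citet{peres}. For $d=1$ the condition on mixed derivatives is empty.

\begin{example}
If $\mu_0=\cN(0,1)$ and $\pi=\frac12\cN(0,1)+\frac12\cN(m,1)$, then $\pi/\mu_0=\frac12+\frac12e^{mx-m^2/2}$ is monotone. So no schedule beats the standard W flow in KL at any time. This agrees with the simulations of \citet[Section 4]{cp}.
\end{example}

\subsection{Acceleration for Gaussian targets}

Strong log-concavity cannot take the place of monotonicity. Let $u_\pm=(1,\pm1)^\top/\sqrt2$.

\begin{theorem}
\label{thm:faster}
Let $\kappa\ge14$, $\pi=\cN(0,\mathrm{diag}(\kappa,1))$ and $\mu_0=\cN(0,4\kappa\,u_+u_+^\top+u_-u_-^\top)$. There is a Lipschitz schedule, equal to $1$ for $t\ge8$, such that for all $t\ge0$
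\[
\KL(\mu_t\|\pi)\le\kappa\,e^{-2(t-8)},\qquad\text{whereas}\qquad\KL(\mu^{\mathrm W}_t\|\pi)\ge\tfrac18e^{-4t/\kappa}.
\]
\end{theorem}

The tempered flow reaches accuracy $\delta<1/8$ by time $8+\frac12\log(\kappa/\delta)$, while the standard flow needs time at least $\frac\kappa4\log(1/(8\delta))$. The midpoint $\rho_{1/2}$ is well conditioned although neither endpoint is, and the schedule stays there just long enough to cancel the slow mode of $\pi$. Cancelling a slow mode is known in physics as the strong Mpemba effect \citep{klich}. Achieving it by a timed preliminary stage is the idea of \citet{gal}, whose protocol first moves the temperature away from its final value. Here the schedule is monotone.

The example carries over to the WFR flow. For centred Gaussians, the FR part adds $\Sigma_t-\Sigma_tP_t\Sigma_t$ to the covariance equation \eqref{eq:cov} below, where $P_t$ is the precision matrix of $\pi_t$ \citep[Section 2.4]{cp}. Multiply both covariances in Theorem~\ref{thm:faster} by $\varepsilon$ and use the schedule $\lambda_{t/\varepsilon}$. Then $\widetilde\Sigma_t=\Sigma_{\varepsilon t}/\varepsilon$ solves the original equation \eqref{eq:cov} with the extra term $\varepsilon(\widetilde\Sigma_t-\widetilde\Sigma_tP_t\widetilde\Sigma_t)$. As $\varepsilon\to0$, the tempered and standard WFR divergences at time $\varepsilon t$ therefore converge to the two divergences in Theorem~\ref{thm:faster}. Taking $t$ large and then $\varepsilon$ small makes their ratio as small as we wish.

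\section{Discussion}

The worst case behaviour of the tempered W flow is governed by two scalar functions, the log-Sobolev constant and the variance of $\log(\pi/\mu_0)$ along the path. The resulting bound is attained, and for slowly converging schedules it gives the bias of every pair to leading order. Whether tempering helps on a particular pair is a separate matter, and both answers occur among Gaussians.

Our results have some limitations. We start the flow at $\mu_0$, as \citet{cp} do, whereas \citet{chehab} allow other initial laws. The comparison is specific to the geometric path. For the WFR flow our upper bounds cover the splitting scheme, not the PDE or its particle approximations. Finally, the switching time in Theorem~\ref{thm:faster} is tuned to the target. That theorem rules out a general negative result on tempering, but it is not a practical algorithm.

\appendix

\section{Preliminary results}

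\subsection{Results from the literature}

Let $\nu=e^{-V}$ be a probability density with $V$ as in Assumption~\ref{ass:reg}(i). Its Langevin semigroup $(\mathsf P_t)$ is $\nu$-symmetric, so the diffusion started from $\nu_0=f\nu$ has law $\nu_t=(\mathsf P_tf)\nu$. We use the following facts.
\begin{itemize}
\item[(F1)] If $\nu$ satisfies $\LSI(c)$, then $\KL(\nu_t\|\nu)\le e^{-2ct}\KL(\nu_0\|\nu)$. Moreover $\|\mathsf P_tf\|_{L^{p'}(\nu)}\le\|f\|_{L^p(\nu)}$ when $p>1$ and $p'-1=e^{2ct}(p-1)$. See \citet{gross} and \citet[Theorems 5.2.1 and 5.2.3]{bgl}.
\item[(F2)] If $V$ is $c$-strongly convex, then $\nu$ satisfies $\LSI(c)$ \citep[Corollary 5.7.2]{bgl}. If $\nu$ satisfies $\LSI(c)$ with $c>0$, then $W_2(\mu,\nu)^2\le2\KL(\mu\|\nu)/c$ \citep{ov}.
\item[(F3)] For $q\ge1$, the map $\mu\mapsto\cR_q(\mu\|\nu)$ is lower semicontinuous under weak convergence \citep[Theorem 19]{erven}.
\item[(F4)] Let $\nu$ and $\nu'$ have Lipschitz scores, and let $\nu_0$ have a finite second moment and $\KL(\nu_0\|\nu)<\infty$. Then $(\nu_t)$ is absolutely continuous in $W_2$ with velocity $-\nabla\log(\nu_t/\nu)$, and $\int_0^TI(\nu_t\|\nu)dt<\infty$. The chain rule for the geodesically semiconvex functional $\KL(\cdot\|\nu')$ shows that $t\mapsto\KL(\nu_t\|\nu')$ is absolutely continuous on $[0,T]$, with derivative $-\int\langle\nabla\log\frac{\nu_t}{\nu'},\nabla\log\frac{\nu_t}{\nu}\rangle d\nu_t$ almost everywhere \citep[Corollary 2.4.10 and Sections 10.1, 10.4, 11.2]{ags}.
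\end{itemize}

\subsection{Divergences along the geometric path}

Let $a_1<a_2<a_3$ be points where $\psi$ is finite, and write $a_2=(1-\theta)a_1+\theta a_3$. Define
\[
\Gamma(a_1,a_2,a_3)=(1-\theta)\psi(a_1)+\theta\psi(a_3)-\psi(a_2).
\]
Since $\log(\mu/\rho_a)=\log(\mu/\mu_0)-ag+\psi(a)$, every probability density $\mu$ satisfies
\begin{equation}
\label{eq:three}
(1-\theta)\KL(\mu\|\rho_{a_1})+\theta\KL(\mu\|\rho_{a_3})=\KL(\mu\|\rho_{a_2})+\Gamma(a_1,a_2,a_3).
\end{equation}
This holds in $[0,\infty]$, because the negative part of each $\log(\mu/\rho_a)$ is $\mu$-integrable. It is the classical identity behind the variational formula for R\'enyi divergences \citep[Theorem 30]{erven}. Under Assumption~\ref{ass:var}, the function $\psi(a)-\bar va^2/2$ is continuous and concave on $[-\eta,1]$, so on that interval
\begin{equation}
\label{eq:gap}
\Gamma(a_1,a_2,a_3)\le\tfrac{\bar v}{2}(a_2-a_1)(a_3-a_2).
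\end{equation}

\begin{lemma}
\label{lem:nest}
Let $\mu$ be a probability measure and $0\le\lambda\le\alpha\le1$.
\begin{itemize}
\item[\textup{(a)}] If $0\le b\le\lambda$ and $\KL(\mu\|\rho_\lambda)\le K(b,\lambda)$, then $\KL(\mu\|\rho_\alpha)\le K(b,\alpha)$.
\item[\textup{(b)}] If $\lambda<a<1$ and $\KL(\mu\|\rho_\lambda)\le K(a,\lambda)$, then $\KL(\mu\|\pi)\ge K(a,1)$.
\item[\textup{(c)}] Under Assumption~\ref{ass:var}, if $-\eta\le b\le\lambda$ and $\KL(\mu\|\rho_\lambda)\le\frac{\bar v}2(\lambda-b)^2$, then $\KL(\mu\|\rho_\alpha)\le\frac{\bar v}2(\alpha-b)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) and (c) there is nothing to prove if $\alpha=\lambda$. If $b=\lambda$, then $\mu=\rho_\lambda$ and both follow from \eqref{eq:K}. So let $b<\lambda<\alpha$ and $\theta=(\lambda-b)/(\alpha-b)$. By \eqref{eq:three},
\[
\theta\KL(\mu\|\rho_\alpha)\le\KL(\mu\|\rho_\lambda)+\Gamma(b,\lambda,\alpha),
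\]
with equality when $\mu=\rho_b$. This proves (a). In case (c), \eqref{eq:gap} bounds the right-hand side by $\frac{\bar v}2(\lambda-b)(\alpha-b)$, and we divide by $\theta$.

For (b), apply \eqref{eq:three} at the points $(\lambda,a,1)$, first to $\mu$ and then to $\rho_a$. With $\theta=(a-\lambda)/(1-\lambda)$ this gives
\[
(1-\theta)\KL(\mu\|\rho_\lambda)+\theta\KL(\mu\|\pi)\ge\Gamma(\lambda,a,1)=(1-\theta)K(a,\lambda)+\theta K(a,1).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:renyi}
Under Assumption~\ref{ass:var}, let $\ell\in[0,1)$ and $0<\zeta\le\eta$. For a density $\mu$ and $\lambda\in(\ell,1]$ put
\[
Q(\mu,\ell,\zeta;\lambda)=\log\|\mu/\rho_\lambda\|_{L^p(\rho_\lambda)}-\tfrac{\bar v}2\zeta(\lambda-\ell),\qquad\text{where }p=1+\frac{\zeta}{\lambda-\ell}.
\]
Then $Q$ is non-increasing in $\lambda$, and $Q\le0$ when $\mu=\rho_\ell$.
\end{lemma}

\begin{proof}
The point $w=p\ell+(1-p)\lambda=\ell-\zeta\ge-\eta$ does not depend on $\lambda$. We have $\rho_\ell^p\rho_\lambda^{1-p}=e^{p\Gamma(w,\ell,\lambda)}\rho_w$, and therefore
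\[
Q=\log\|\mu/\rho_\ell\|_{L^p(\rho_w)}+\Big[\Gamma(w,\ell,\lambda)-\tfrac{\bar v}2\zeta(\lambda-\ell)\Big].
\]
The first term vanishes for $\mu=\rho_\ell$. It is non-increasing in $\lambda$, because $p$ is decreasing and $\rho_w$ is a fixed probability measure. The bracket is non-positive by \eqref{eq:gap}. With $\phi(a)=\psi(a)-\bar va^2/2$ it equals
\[
\phi(w)-\phi(\ell)+\zeta\,\frac{\phi(\lambda)-\phi(w)}{\lambda-w},
\]
which is non-increasing in $\lambda$ since $\phi$ is concave.
\end{proof}

\subsection{Reduction to step schedules}

\begin{lemma}
\label{lem:approx}
Let Assumption~\ref{ass:lsi} hold and fix $T>0$. There are functions $\lambda^n$ and $c^n$, constant on each interval $[(k-1)T/n,kT/n)$, such that $\lambda^n$ is non-decreasing, $\lambda^n\le\lambda_T$, and $\rho_{\lambda^n_t}$ satisfies $\LSI(c^n_t)$. They converge to $\lambda$ and $c$ in $L^1(0,T)$. The corresponding solutions satisfy $\beta^n_T\to\beta_T$, $\ell^n_T\to\ell_T$, and $\mu^n_T\to\mu_T$ weakly.
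\end{lemma}

\begin{proof}
On each interval let $c^n$ be the average of $c$. Choose a point $s$ of the interval at which $c_s$ is at least this average, and let $\lambda^n=\lambda_s$ on the interval. Local averages of $c$ converge in $L^1$, and $\|\lambda^n-\lambda\|_{L^1}\le T/n$ by monotonicity. As $F$ is Lipschitz and $c$ is bounded, Gr\"onwall's lemma gives $\beta^n_T\to\beta_T$ and $\ell^n_T\to\ell_T$.

Let $X^n$ solve \eqref{eq:sde} with schedule $\lambda^n$ and the same $X_0$ and $B$. Fix a sample path and set $R=1+\sup_{t\le T}\|X_t\|$. On the ball of radius $R$, let $C_R$ bound $\|\nabla g\|$ and the Lipschitz constants of $\nabla V_0$ and $\nabla V_\pi$. Until $\|X^n-X\|$ reaches $1$, Gr\"onwall's lemma gives $\|X^n_t-X_t\|\le C_Re^{C_RT}T/n$. For large $n$ the right-hand side is below $1$, so the bound holds on all of $[0,T]$. Hence $X^n_T\to X_T$ almost surely.
\end{proof}

\section{Continuous time convergence}

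Throughout this appendix $\epsilon_t=1-\lambda_t$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By \eqref{eq:K}, $\partial_bK(b,\lambda)=-(\lambda-b)v(b)$ and $K(b,\lambda)=(\lambda-b)^2\int_0^1(1-\theta)v(b+\theta(\lambda-b))d\theta$. Hence
\begin{equation}
\label{eq:KF}
\partial_bK(b,\lambda)\,F(b,\lambda)=-2K(b,\lambda).
\end{equation}

Fix $T>0$. Suppose first that $(\lambda_t,c_t)=(\lambda^{(k)},c^{(k)})$ on $[t_{k-1},t_k)$, where $0=t_0<\dots<t_n=T$, and put $\lambda^{(0)}=0$. We show by induction on $k$ that
\begin{equation}
\label{eq:induct}
\beta_{t_k}\le\lambda^{(k)}\qquad\text{and}\qquad\KL(\mu_{t_k}\|\rho_\alpha)\le K(\beta_{t_k},\alpha)\quad\text{for all }\alpha\in[\lambda^{(k)},1].
\end{equation}
For $k=0$ both relations are equalities. Assume them for $k-1$, and write $\lambda=\lambda^{(k)}$ and $r=\exp(-c^{(k)}(t_k-t_{k-1}))$. On the $k$-th interval $\lambda$ is an equilibrium of \eqref{eq:ode}, and $\beta_{t_{k-1}}\le\lambda$, so $\beta_{t_k}\le\lambda$. Using in turn (F1), the induction hypothesis with $\alpha=\lambda$, and \eqref{eq:KF}, we get
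\[
\KL(\mu_{t_k}\|\rho_\lambda)\le r^2\KL(\mu_{t_{k-1}}\|\rho_\lambda)\le r^2K(\beta_{t_{k-1}},\lambda)=K(\beta_{t_k},\lambda).
\]
Lemma~\ref{lem:nest}(a) extends this to all $\alpha\in[\lambda,1]$, which proves \eqref{eq:induct}.

In general, apply \eqref{eq:induct} to the approximations of Lemma~\ref{lem:approx}. It gives $\beta^n_T\le\lambda_T$ and $\KL(\mu^n_T\|\rho_\alpha)\le K(\beta^n_T,\alpha)$ for $\alpha\in[\lambda_T,1]$. Let $n\to\infty$, using (F3) and the continuity of $K$. \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}
\label{app:explicit}

Let $D_t=K(\beta_t,\lambda_t)$. At almost every time with $\beta_t<\lambda_t$, \eqref{eq:KF} gives
\[
\dot h_t=-(1-\beta_t)v(\beta_t)\dot\beta_t=-2c_t\frac{1-\beta_t}{\lambda_t-\beta_t}D_t\le-2cD_t,
\]
because $c_t(1-\beta_t)\ge c\lambda_t(1-\beta_t)\ge c(\lambda_t-\beta_t)$. When $\beta_t=\lambda_t$, both $\dot h_t$ and $D_t$ vanish. With $M_t=\int_{\beta_t}^1v(u)du\le J$, formula \eqref{eq:K} gives
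\begin{equation}
\label{eq:hD}
h_t-D_t=\int_{\beta_t}^1\min(1-u,\epsilon_t)\,v(u)\,du\le\epsilon_tM_t .
\end{equation}
Moreover $M_t^2=2\int_{\beta_t}^1v(u)\int_u^1v(u')du'du\le2v_{\max}h_t$. Therefore
\[
\dot h_t\le-2ch_t+2c\,\epsilon_t\min\big(J,\sqrt{2v_{\max}h_t}\big).
\]
Gr\"onwall's lemma applied to $h_t$ gives \eqref{eq:linear}. Applied to $\sqrt{h_t}$, which is positive, it gives \eqref{eq:quadratic}. The last claim follows from (F2), as the potential of $\pi_t$ is then $\lambda_tc_\pi$-strongly convex. \qed

\subsection{Comparison with earlier constants}
\label{app:compare}

For $i\in\{0,\pi\}$, let $\nabla V_i$ be $L_i$-Lipschitz with $\langle x,\nabla V_i(x)\rangle\ge a_i\|x\|^2-b_i$, where $a_i,b_i>0$. The constant of \citet[Appendix B.1]{cp} is
\begin{equation}
\label{eq:A}
A=d(L_0-c_\pi)+4(L_0\vee L_\pi)^2R,\qquad R=\Big(\E_{\mu_0}\|x\|^2\vee\frac{d+b_0+b_\pi}{a_0\wedge a_\pi}\Big)+\Big(\frac{b_0}{a_0}\vee\frac{b_\pi}{a_\pi}\Big).
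\end{equation}
A minimiser $x_i$ of $V_i$ satisfies $\|x_i\|^2\le b_i/a_i$, so $V_i(x)-\min V_i\le L_i(\|x\|^2+b_i/a_i)$. Integration by parts gives $\E_\pi\|x\|^2\le(d+b_\pi)/a_\pi$. Hence
\[
J=\E_{\mu_0}[V_\pi-V_0]+\E_\pi[V_0-V_\pi]\le\E_{\mu_0}[V_\pi-\min V_\pi]+\E_\pi[V_0-\min V_0]\le(L_0+L_\pi)R .
\]
Recall that $c_\pi\le L_\pi$. If $L_0\ge c_\pi$, then $2c_\pi J\le A$ follows at once. If $L_0<c_\pi$, then $A-2c_\pi J\ge(c_\pi-L_0)(2c_\pi R-d)$. This is positive, since $R\ge d/a_0\ge d/L_0>d/c_\pi$.

Next let $\lambda$ be absolutely continuous. By \eqref{eq:KF}, $\dot D_t=-2c_tD_t+\dot\lambda_t\int_{\beta_t}^{\lambda_t}v\le-2c_tD_t+J\dot\lambda_t$. Inequality \eqref{eq:hD} needs no condition on $c_t$, so
\[
h_t\le e^{-2\int_0^tc_s ds}\KL(\mu_0\|\pi_0)+J(1-\lambda_t)+J\int_0^t\dot\lambda_se^{-2\int_s^tc_r dr}ds .
\]
This is the bound of \citet[Theorem 1]{chehab} for the initial law $\mu_0$, with $J$ in place of their constant $2(L_0+L_\pi)\big(2\frac{d+b_0+b_\pi}{a_0\wedge a_\pi}+\E_{\mu_0}\|x\|^2\big)$. The latter is at least $2(L_0+L_\pi)R\ge2J$.

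\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

Let $\omega=(\inf_tc_t)(\min_{[0,1]}v)/v_{\max}>0$. As $\beta_t\le\lambda_t$, the definition of $F$ gives $\dot\beta_t\ge\omega(\lambda_t-\beta_t)$. Hence
\[
1\le\frac{1-\beta_t}{\epsilon_t}\le\frac{e^{-\omega t}}{\epsilon_t}+\omega\int_0^te^{-\omega r}\frac{\epsilon_{t-r}}{\epsilon_t}\,dr .
\]
The function $\epsilon$ is positive and non-increasing, and $\epsilon_s\le e^{\omega/2}\epsilon_{s+1}$ for large $s$. So there is a constant $C$ with $\epsilon_{t-r}/\epsilon_t\le Ce^{\omega r/2}$ for all $0\le r\le t$. Taking $r=t$ shows that $e^{-\omega t}/\epsilon_t\to0$. Also $\epsilon_{t-r}/\epsilon_t\to1$ for each fixed $r$. By dominated convergence, $(1-\beta_t)/\epsilon_t\to1$.

By \eqref{eq:K} and the continuity of $v$, it follows that $K(\beta_t,1)\sim v(1)\epsilon_t^2/2$ and $K(\beta_t,\lambda_t)=o(\epsilon_t^2)$. This gives the second limit and, by \eqref{eq:main}, the upper bound in the first.

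For the lower bound fix $\delta\in(0,1)$ and put $a_t=\lambda_t+\delta\epsilon_t$, so that $K(a_t,\lambda_t)\sim v(1)\delta^2\epsilon_t^2/2$. By Theorem~\ref{thm:main}, for large $t$,
\[
\KL(\mu_t\|\rho_{\lambda_t})\le K(\beta_t,\lambda_t)\le K(a_t,\lambda_t).
\]
Lemma~\ref{lem:nest}(b) then gives $\KL(\mu_t\|\pi)\ge K(a_t,1)\sim v(1)(1-\delta)^2\epsilon_t^2/2$. Let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:renyi}}
\label{app:renyi}

We prove the bound at time $T$, first for step functions $\lambda$ and $c$ as in Appendix~\ref{app:main}. For $q=1$, repeat the induction \eqref{eq:induct} with $\ell$ in place of $\beta$ and $\frac{\bar v}2(\alpha-\ell)^2$ in place of $K(\beta,\alpha)$. It starts from $K(0,\alpha)\le\bar v\alpha^2/2$. On each interval $(\lambda-\ell_t)^2$ is multiplied by $r^2$, and Lemma~\ref{lem:nest}(c) replaces Lemma~\ref{lem:nest}(a).

For $q>1$, set
\[
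\zeta_t=(q-1)(1-\ell_T)\exp\Big(-\int_t^Tc_s\,ds\Big)\in(0,\eta],\qquad Q_t(\alpha)=Q(\mu_t,\ell_t,\zeta_t;\alpha).
\]
We claim that $Q_{t_k}(\alpha)\le0$ for all $\alpha\in[\lambda^{(k)},1]$ with $\alpha>0$. If $\lambda^{(k)}=0$, then $\mu_{t_k}=\rho_0$ and $\ell_{t_k}=0$, and the claim follows from Lemma~\ref{lem:renyi}.

Otherwise let $\lambda=\lambda^{(k)}>0$ and assume the claim for $k-1$. On $[t_{k-1},t_k]$ we have $\ell_t\le\lambda(1-e^{-\int_0^tc_sds})<\lambda$. There $\lambda-\ell_t$ decays and $\zeta_t$ grows, both at the exponential rate $c^{(k)}$. So $\zeta_t(\lambda-\ell_t)$ is constant, while $p-1=\zeta_t/(\lambda-\ell_t)$ grows at rate $2c^{(k)}$. The hypercontractive inequality in (F1) gives $Q_{t_k}(\lambda)\le Q_{t_{k-1}}(\lambda)\le0$. Lemma~\ref{lem:renyi} extends this to $\alpha\in[\lambda,1]$, which proves the claim.

In $Q_T(1)$ the exponent is $p=q$. Thus $Q_T(1)\le0$ reads $\frac{q-1}q\cR_q(\mu_T\|\pi)\le\frac{\bar v}2(q-1)(1-\ell_T)^2$, which is \eqref{eq:renyi}.

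For general $\lambda$ and $c$, the case $q=1$ follows from Lemma~\ref{lem:approx} and (F3). If $q>1$, take $q'\in(1,q)$. Then $(q'-1)(1-\ell^n_T)\le\eta$ for large $n$, so the same limit gives \eqref{eq:renyi} at order $q'$. Finally let $q'\uparrow q$; the $L^{q'}(\pi)$ norms increase to the $L^q(\pi)$ norm. \qed

\subsection{Proof of Proposition~\ref{prop:target}}
\label{app:target}

Since $G$ does not depend on the schedule, Lemma~\ref{lem:approx} (with $c_t\equiv0$) and (F3) reduce the claim to step schedules. Write $H_t=\KL(\mu_t\|\pi)$ and $I_t=I(\mu_t\|\pi)$. Theorem~\ref{thm:main} with $c_t\equiv0$ gives $H_t\le H_0$. By (F2),
\[
\|\nabla g\|_{L^2(\mu_t)}\le\|\nabla g\|_{L^2(\pi)}+\mathrm{Lip}(\nabla g)\,W_2(\mu_t,\pi)\le G .
\]
We have $\nabla\log(\mu_t/\pi_t)=\nabla\log(\mu_t/\pi)+\epsilon_t\nabla g$. So (F4) and the Cauchy--Schwarz inequality give $\dot H_t\le\sqrt{I_t}\,(\epsilon_tG-\sqrt{I_t})$ almost everywhere.

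Let $y$ solve $\dot y_t=c(\epsilon_tG-y_t)$ with $y_0=\sqrt{2cH_0}$, and put $U_t=y_t^2/(2c)$. Then $\dot U_t=y_t(\epsilon_tG-y_t)$, and \eqref{eq:target} is the statement $H_t\le U_t$. As $\epsilon$ is non-increasing,
\[
y_t\ge e^{-ct}y_0+(1-e^{-ct})\epsilon_tG\ge\min(y_0,\epsilon_tG).
\]
Consider a time at which $H_t>U_t$. Since $H_t\le H_0=U_0$, we have $y_t<y_0$, and hence $y_t\ge\epsilon_tG$. Also $\sqrt{I_t}\ge\sqrt{2cH_t}>y_t$. The map $z\mapsto z(\epsilon_tG-z)$ is decreasing on $[y_t,\infty)$, so $\dot H_t\le\dot U_t$ at almost every such time. Thus $(H_t-U_t)_+$ is non-increasing, and it starts at $0$. \qed

\section{Discrete time convergence}
\label{app:discrete}

\subsection{Proof of Proposition~\ref{prop:discrete}}

The recursion gives $0\le\ell_k\le\lambda_k$. We show by induction on $k\le n$ that
\[
\sqrt{\KL(\mu_k\|\rho_\alpha)}\le\sqrt{\bar v/2}\,(\alpha-\ell_k)+\sqrt{E_k}\qquad\text{for all }\alpha\in[\lambda_k,1].
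\]
For $k=0$ this follows from \eqref{eq:K}. Assume it for $k-1$, and put $x=\sqrt{\bar v/2}\,(\lambda_k-\ell_k)=r_k\sqrt{\bar v/2}\,(\lambda_k-\ell_{k-1})\ge0$. By \eqref{eq:step},
\[
\KL(\mu_k\|\pi_k)\le\big(x+r_k\sqrt{E_{k-1}}\big)^2+\delta_k\le\big(x+\sqrt{E_k}\big)^2=\tfrac{\bar v}2(\lambda_k-b)^2,
\]
where $b=\ell_k-\sqrt{2E_k/\bar v}\ge-\eta$. Lemma~\ref{lem:nest}(c) completes the induction, and we take $k=n$ and $\alpha=1$. \qed

\section{Proofs for Section~\ref{sec:versus}}
\label{app:versus}

\subsection{Proof of Proposition~\ref{prop:never}}

After the change of variables $x\mapsto-x$ if necessary, $\nabla g\le0$ coordinatewise. Let $Y$ solve \eqref{eq:sde} with $\lambda\equiv1$ and the same $X_0$ and $B$. The difference $Z=X-Y$ satisfies
\[
\dot Z_t=-S_tZ_t-(1-\lambda_t)\nabla g(X_t),\qquad Z_0=0,\qquad S_t=\int_0^1\nabla^2V_\pi(Y_t+\theta Z_t)\,d\theta .
\]
If $L_\pi$ is the Lipschitz constant of $\nabla V_\pi$, then $L_\pi I-S_t$ has non-negative entries. Hence so does the propagator of $\dot z=-S_tz$. It follows that $X_t\ge Y_t$ coordinatewise.

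The same argument shows that two untempered solutions with the same noise and ordered starting points stay ordered. So the Langevin semigroup of $\pi$ preserves non-decreasing functions. In particular $f=\mu^{\mathrm W}_t/\pi=\mathsf P_te^{-g}$ is positive and non-decreasing, and $\log f(X_t)\ge\log f(Y_t)$. Therefore
\[
\KL(\mu_t\|\pi)=\KL(\mu_t\|\mu^{\mathrm W}_t)+\E\log f(X_t)\ge\KL(\mu_t\|\mu^{\mathrm W}_t)+\E\log f(Y_t).
\]
The splitting is legitimate because $\log f(Y_t)$, and hence $\log f(X_t)$, has an integrable negative part. The last expectation is $\KL(\mu^{\mathrm W}_t\|\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:faster}}

Let $\Sigma_0$ and $\Sigma_\pi$ be the two covariances. The flow is $\mu_t=\cN(0,\Sigma_t)$, where
\begin{equation}
\label{eq:cov}
\dot\Sigma_t=-P_t\Sigma_t-\Sigma_tP_t+2I,\qquad P_t=(1-\lambda_t)\Sigma_0^{-1}+\lambda_t\Sigma_\pi^{-1}.
\end{equation}
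Both diagonal entries of $\Sigma_0$ equal $2\kappa+\frac12$, and $\det\Sigma_0=4\det\Sigma_\pi$. Hence
\[
\KL(\mu_0\|\pi)=\tfrac12\Big[(2\kappa+\tfrac12)(1+\kappa^{-1})-2-\log4\Big]\le\kappa .
\]
By Theorem~\ref{thm:main}, $\KL(\mu_t\|\pi)\le\kappa$ for every schedule and every $t$.

\paragraph{The standard flow.}
For $\lambda\equiv1$ the first coordinate has variance $\kappa(1+x_t)$, with $x_t=(1+\frac1{2\kappa})e^{-2t/\kappa}\ge e^{-2t/\kappa}$. Passing to this marginal gives $\KL(\mu^{\mathrm W}_t\|\pi)\ge\frac12(x_t-\log(1+x_t))$. The function $x-\log(1+x)$ is increasing on $\real_+$ and is at least $x^2/4$ on $[0,1]$. This proves the lower bound.

\paragraph{Choice of the schedule.}
While $\lambda_t=1/2$, the precision is the constant matrix
\[
P=\tfrac12(\Sigma_0^{-1}+\Sigma_\pi^{-1})\succeq\tfrac12(u_-u_-^\top+e_2e_2^\top)\succeq\tfrac12(1-2^{-1/2})I\succeq\tfrac17I,
\]
where $e_2=(0,1)^\top$. During this stage
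\[
\Sigma_t=P^{-1}(I-e^{-2tP})+e^{-tP}\Sigma_0e^{-tP}\preceq(7+4\kappa e^{-2t/7})I .
\]
The entry $(\Sigma_t)_{11}$ exceeds $\kappa$ at $t=0$. Since $e^{15/7}>8$, it is less than $7+\kappa/2\le\kappa$ at $t=15/2$.

For $\tau\in[0,15/2]$ and $s\in(0,1/2]$, consider the schedule that equals $1/2$ on $[0,\tau]$, is linear on $[\tau,\tau+s]$, and equals $1$ afterwards. The matrix $\Sigma_{\tau+s}$ is continuous in $\tau$, and it differs from $\Sigma_\tau$ by $O(s)$ uniformly in $\tau$. Fix $s$ so small that $(\Sigma_{\tau+s})_{11}-\kappa$ has opposite signs at $\tau=0$ and $\tau=15/2$. By the intermediate value theorem there is a $\tau$ with $(\Sigma_\sigma)_{11}=\kappa$, where $\sigma=\tau+s\le8$. We use this schedule.

\paragraph{Decay after time $\sigma$.}
The laws $\mu_\sigma$ and $\pi$ have the same first marginal $\pi^1=\cN(0,\kappa)$, so
\[
\KL(\mu_\sigma\|\pi)=\int\KL\big(\mu_\sigma(\cdot\mid x_1)\,\|\,\cN(0,1)\big)\,\pi^1(dx_1).
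\]
The transition from time $\sigma$ to time $t\ge\sigma$ is the composition of two Ornstein--Uhlenbeck kernels, one acting on each coordinate. Apply first the kernel acting on $x_2$. It keeps the first marginal, and by (F1) it multiplies each conditional divergence by at most $e^{-2(t-\sigma)}$. The kernel acting on $x_1$ preserves $\pi$, so it does not increase the divergence. Thus $\KL(\mu_t\|\pi)\le\kappa e^{-2(t-\sigma)}\le\kappa e^{-2(t-8)}$ for $t\ge\sigma$. For $t\le\sigma$ the same bound follows from $\KL(\mu_t\|\pi)\le\kappa$. \qed

\end{document}
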